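# A SHORT PROOF OF STRONG CONVERGENCE FOR THE GENERALIZED REGULARIZATION PROXIMAL POINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Boikanyo and Moroşanu for the generalized regularization proximal point method in Hilbert space. It rests on one resolvent inequality, obtained by adding three instances of monotonicity. The proof needs no a priori bound on the iterates, no residual estimates, no weak compactness, no subsequences and no case analysis of the distances to the limit. It also shows that, with the other hypotheses unchanged, the conditions $\alpha_n\to0$ and $\inf_n\beta_n>0$ can be replaced by the weaker condition $\alpha_n/\beta_n^2\to0$.

*Mathematics Subject Classification.* 47J25, 47H05, 47H09.

*Key words and phrases.* Maximal monotone operator, resolvent, proximal point algorithm, Tikhonov regularization, strong convergence.

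## 1. Introduction

Let $H$ be a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A map $T:H\to H$ is nonexpansive if it is $1$-Lipschitz, and $\operatorname{Fix}(T)$ stands for its set of fixed points. An operator $A:D(A)\subset H\to2^H$ is monotone if
$$\langle a-a',x-x'\rangle\ge0\qquad\text{whenever } a\in Ax,\ a'\in Ax',$$
and maximal monotone if, moreover, it has no proper monotone extension. By Minty's theorem [15], the resolvents $J_\beta=(I+\beta A)^{-1}$, $\beta>0$, of a maximal monotone operator are nonexpansive maps defined on all of $H$. This is the only result from the literature that we use without proof.

Suppose that $F:=A^{-1}(0)$ is nonempty. The proximal point algorithm of Martinet [14] and Rockafellar [16] looks for a point of $F$ by applying resolvents in succession. Güler [8] showed that its convergence need not be strong. One remedy is to pull each iterate towards a fixed vector $u$, either after the resolvent step, as in Kamimura and Takahashi [10] and Xu [20], or before it, as in Lehdili and Moudafi [12] and Xu [21]. Boikanyo and Moroşanu [2] extended the second approach to the scheme
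$$x_{n+1}=J_{\beta_n}(\alpha_nu+\lambda_nx_n+\gamma_nTx_n+e_n),\qquad n\ge0.\tag{1}$$
Here $T$ is nonexpansive with $F\subset\operatorname{Fix}(T)$, the weights $\alpha_n,\lambda_n,\gamma_n\in[0,1]$ add up to $1$, $\beta_n>0$, and the $e_n$ are errors. In [3, Theorem 6] they proved that $(x_n)$ converges strongly to $P_Fu$, the point of $F$ nearest to $u$, provided that
$$\alpha_n\to0,\qquad\sum_{n=0}^\infty\alpha_n=\infty,\qquad\inf_n\beta_n>0,\tag{2}$$
and that either $\sum_n\|e_n\|<\infty$ or $\|e_n\|/\alpha_n\to0$.

Their proof follows Wang and Cui [19]. It bounds the iterates and then distinguishes two cases, according to whether the distances to $P_Fu$ eventually decrease. In each case it shows that a residual tends to zero and locates weak cluster points by demiclosedness. The second case also requires a lemma of Maingé [13].

Later treatments of related schemes modify parts of this plan. The two cases can be absorbed into a lemma on real sequences, as in Saejung and Yotkaew [17], but an argument along subsequences of the iterates then remains. Such an argument also appears in the recent work of Chaipunya and Kohsaka [5]. Dinis and Pinto [6] remove weak compactness from the proof of [19] and keep the two cases. Closest to our approach are Aoyama and Toyoda [1] and Sipoş [18], who work in more general spaces and use a convergent regularization path in place of weak cluster points. They apply it once the residuals are known to be small, and they too rely on Maingé's lemma.

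Our aim is to prove the theorem of [3] without studying residuals or cluster points of the iterates. We also use a regularization path, namely $t\mapsto J_tu$, but we bring it in at the level of a single step. The usual estimate for one error-free step of (1), with $p=P_Fu$, is
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+2\alpha_n\langle u-p,\,x_{n+1}-p\rangle,$$
and the work described above serves to control its last term. We show that *in this term, $x_{n+1}$ may be replaced by $J_tu$ as soon as $\alpha_nt^2\le\beta_n^2$*. The scalar product then no longer involves the iterates, and it is small for large $t$. We have not found this inequality (Lemma 3) in the literature. The other ingredients are classical and are credited below.

## 2. Preliminary results

We use three lemmas. The first is a form of a standard fact on real sequences; see Xu [20].

**Lemma 1.** *Let $\alpha_n\in[0,1]$ and $s_n,c_n\ge0$, with $\sum_n\alpha_n=\infty$ and $\sum_nc_n<\infty$. Suppose that, for each $\varepsilon>0$,*
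$$s_{n+1}\le(1-\alpha_n)s_n+\varepsilon\alpha_n+c_n$$
*for all sufficiently large $n$. Then $s_n\to0$.*

*Proof.* Given $\varepsilon$, choose $N$ so that the inequality holds for $n\ge N$ and $\sum_{k\ge N}c_k\le\varepsilon$. By induction,
$$s_n\le\varepsilon+s_N\prod_{k=N}^{n-1}(1-\alpha_k)+\sum_{k=N}^{n-1}c_k,\qquad n\ge N.$$
The product tends to $0$ because $1-\alpha_k\le e^{-\alpha_k}$. Hence $\limsup_ns_n\le2\varepsilon$. $\square$

In the next two lemmas, $A$ is maximal monotone, $F=A^{-1}(0)\ne\emptyset$ and $u\in H$. The convergence of the path $J_tu$ is well known; see Bruck [4]. The proof we give is an adaptation of the argument in Halpern [9].

**Lemma 2.** *As $t\to\infty$, $J_tu$ converges strongly to $P_Fu$.*

*Proof.* Write $z_t=J_tu$, so that $u-z_t\in tAz_t$. Fix $s>0$, and let $y$ be a point of $F$ or a point $z_t$ with $t>s$. Then $\kappa(u-y)\in sAy$, with $\kappa=0$ or $\kappa=s/t<1$ respectively. By monotonicity,
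$$0\le\langle u-z_s-\kappa(u-y),\,z_s-y\rangle=(1-\kappa)\langle u-z_s,z_s-y\rangle-\kappa\|z_s-y\|^2.$$
Thus $\langle u-z_s,z_s-y\rangle\ge0$, that is,
$$\|z_s-y\|^2\le\|u-y\|^2-\|u-z_s\|^2.\tag{3}$$
By (3), the function $t\mapsto\|u-z_t\|^2$ is nondecreasing and bounded, so it converges. By (3) again, $(z_t)$ is Cauchy as $t\to\infty$. Let $p$ be its limit.

For $a\in Ax$, letting $t\to\infty$ in $\langle a-(u-z_t)/t,\,x-z_t\rangle\ge0$ gives $\langle a,x-p\rangle\ge0$. Hence $0\in Ap$ by maximality. Letting $s\to\infty$ in (3) with $y\in F$ shows that $p$ is the unique point of $F$ nearest to $u$. $\square$

We now come to the key inequality. The technique of adding weighted inequalities and completing a square is familiar from the worst-case analysis of first-order methods [7, 11].

**Lemma 3.** *Let $\alpha\in[0,1]$ and $\beta,t>0$ satisfy $\alpha t^2\le\beta^2$. Then, for all $p\in F$ and $y\in H$,*
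$$\|J_\beta(\alpha u+(1-\alpha)y)-p\|^2\le(1-\alpha)\|y-p\|^2+2\alpha\langle u-p,\,J_tu-p\rangle.\tag{4}$$

*Proof.* After a translation we may assume that $p=0$. Put
$$x=J_\beta(\alpha u+(1-\alpha)y),\qquad z=J_tu,\qquad d=\alpha z+(1-\alpha)y-x,$$
and let $g=\frac\beta t(u-z)$ and $\theta=\frac{\alpha t}\beta$. Then $\theta g=\alpha(u-z)$ and $\theta^2\le\alpha\le1$.

The graph of the monotone operator $\beta A$ contains the points $(0,0)$, $(z,g)$ and $(x,d+\theta g)$. Therefore
$$\langle d+\theta g,\,x\rangle\ge0,\qquad\langle d-(1-\theta)g,\,x-z\rangle\ge0,\qquad\langle g,z\rangle\ge0.$$
Add these inequalities with the weights $1-\theta$, $\theta$ and $\theta^2$. The terms in $\langle g,x\rangle$ cancel, leaving
$$\langle d,x\rangle\ge\theta\langle d,z\rangle-\theta\langle g,z\rangle=\theta\langle d,z\rangle-\alpha\langle u-z,z\rangle.$$
Since $\alpha z+(1-\alpha)y=x+d$, the convexity of $\|\cdot\|^2$ now gives
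$$\begin{aligned}
\alpha\|z\|^2+(1-\alpha)\|y\|^2&\ge\|x\|^2+2\langle d,x\rangle+\|d\|^2\\
&\ge\|x\|^2+\|d+\theta z\|^2-\theta^2\|z\|^2-2\alpha\langle u-z,z\rangle\\
&\ge\|x\|^2+\alpha\|z\|^2-2\alpha\langle u,z\rangle,
\end{aligned}$$
where the last step uses $\theta^2\le\alpha$. Cancelling $\alpha\|z\|^2$ yields (4). $\square$

## 3. Main result

Condition (2) implies condition (5) below, so the following statement contains [3, Theorem 6] in full.

**Theorem 4.** *Let $A:D(A)\subset H\to2^H$ be maximal monotone, let $T:H\to H$ be nonexpansive, and suppose that $\emptyset\ne F:=A^{-1}(0)\subset\operatorname{Fix}(T)$. Let $\beta_n>0$ and $\alpha_n,\lambda_n,\gamma_n\in[0,1]$ satisfy $\alpha_n+\lambda_n+\gamma_n=1$ and*
$$\sum_{n=0}^\infty\alpha_n=\infty,\qquad\frac{\alpha_n}{\beta_n^2}\to0.\tag{5}$$
*Suppose that $\sum_n\|e_n\|<\infty$ or $\|e_n\|/\alpha_n\to0$. Then, for all $x_0,u\in H$, the sequence defined by (1) converges strongly to $P_Fu$.*

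*Proof.* As in [3, 19], we compare $(x_n)$ with the error-free sequence
$$v_0=x_0,\qquad v_{n+1}=J_{\beta_n}(\alpha_nu+\lambda_nv_n+\gamma_nTv_n).$$
Since $J_{\beta_n}$ and $T$ are nonexpansive,
$$\|x_{n+1}-v_{n+1}\|\le(1-\alpha_n)\|x_n-v_n\|+\|e_n\|.$$
Lemma 1 applies, with $c_n=\|e_n\|$ under the first error condition and $c_n=0$ under the second. Thus $\|x_n-v_n\|\to0$.

Let $p=P_Fu$. Write $\lambda_nv_n+\gamma_nTv_n=(1-\alpha_n)y_n$, where $y_n$ is a convex combination of $v_n$ and $Tv_n$. Since $Tp=p$, we have $\|y_n-p\|\le\|v_n-p\|$.

Given $\varepsilon>0$, use Lemma 2 to fix $t>0$ with $2\langle u-p,J_tu-p\rangle\le\varepsilon$. By (5), $\alpha_nt^2\le\beta_n^2$ for all large $n$. For such $n$, Lemma 3 with $y=y_n$ gives
$$\|v_{n+1}-p\|^2\le(1-\alpha_n)\|v_n-p\|^2+\varepsilon\alpha_n.$$
By Lemma 1, $v_n\to p$, and hence $x_n\to p$. $\square$

**Remark 5.** The proof also gives an explicit estimate for the error-free sequence. If $t>0$ and $\alpha_kt^2\le\beta_k^2$ for all $k\ge N$, then iterating (4) yields
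$$\|v_n-p\|^2\le\|v_N-p\|^2\prod_{k=N}^{n-1}(1-\alpha_k)+2\|u-p\|\,\|J_tu-p\|,\qquad n\ge N.$$

**Remark 6.** Theorem 4 becomes false if $\alpha_n/\beta_n^2$ is only assumed to be bounded, even when $\alpha_n\to0$. Regard $H=\mathbb C$ as a real plane, and let $Ax=ix$ and $Tx=|x|$. Then $A$ is maximal monotone, $T$ is nonexpansive and $F=\{0\}\subset\operatorname{Fix}(T)$. Take $u=x_0=1$, $e_n=0$, $\lambda_n=0$, $\alpha_n=1/(n+1)$ and $\beta_n^2=C\alpha_n$, where $C>0$ is arbitrary. Then (1) gives
$$|x_{n+1}|=\frac{\alpha_n+(1-\alpha_n)|x_n|}{\sqrt{1+\beta_n^2}}.$$
For $\rho=1/(1+C)$ we have $\alpha_n+(1-\alpha_n)\rho=\rho(1+\beta_n^2)$. By induction, $|x_n|\ge\rho$ for all $n$, so $(x_n)$ does not converge to $P_Fu=0$.

## References

[1] K. Aoyama and M. Toyoda, *Approximation of zeros of accretive operators in a Banach space*, Israel J. Math. 220 (2017), 803–816.

[2] O. A. Boikanyo and G. Moroşanu, *Four parameter proximal point algorithms*, Nonlinear Anal. 74 (2011), 544–555.

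[3] O. A. Boikanyo and G. Moroşanu, *A generalization of the regularization proximal point method*, preprint.

[4] R. E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl. 48 (1974), 114–126.

[5] P. Chaipunya and F. Kohsaka, *The proximal point method and its two variants for monotone vector fields in Hadamard spaces*, arXiv:2605.01354 (2026).

[6] B. Dinis and P. Pinto, *Quantitative results on the multi-parameters proximal point algorithm*, arXiv:1912.10175 (2019).

[7] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program. 145 (2014), 451–482.

[8] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. 29 (1991), 403–419.

[9] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967), 957–961.

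[10] S. Kamimura and W. Takahashi, *Approximating solutions of maximal monotone operators in Hilbert spaces*, J. Approx. Theory 106 (2000), 226–240.

[11] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program. 190 (2021), 57–87.

[12] N. Lehdili and A. Moudafi, *Combining the proximal algorithm and Tikhonov regularization*, Optimization 37 (1996), 239–252.

[13] P. E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. 16 (2008), 899–912.

[14] B. Martinet, *Régularisation d'inéquations variationnelles par approximations successives*, Rev. Française Informat. Recherche Opérationnelle 4 (1970), Sér. R-3, 154–158.

[15] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962), 341–346.

[16] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. 14 (1976), 877–898.

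[17] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal. 75 (2012), 742–750.

[18] A. Sipoş, *Abstract strongly convergent variants of the proximal point algorithm*, arXiv:2108.13994 (2021).

[19] F. Wang and H. Cui, *On the contraction-proximal point algorithms with multi-parameters*, J. Global Optim. 54 (2012), 485–491.

[20] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2) 66 (2002), 240–256.

[21] H. K. Xu, *A regularization method for the proximal point algorithm*, J. Global Optim. 36 (2006), 115–125.
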